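\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{observation}[lemma]{Observation}
\newtheorem{conjecture}{Conjecture}
\newtheorem*{restated}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}

\title{Ranking by Brackets:\\ Constant Normalization with One Choice per Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A choice representation turns a discrete choice model into a ranking model by multiplying the probabilities of the choices that it reads off a ranking. The ranking model can be fit as an ordinary choice model when its normalization constant does not depend on the choice probabilities. For a prime number of items, Ragain and Ugander showed that the only label-invariant representation whose constant is always one is repeated selection, in some order of the positions. We allow the constant to take any value. For every number of items, we classify the label-invariant representations with constant normalization that are {\it stagewise}, meaning that every position but one is chosen exactly once. They are exactly the {\it brackets}, a family generated by two operations: making one choice from all positions, and running identical heats followed by a final. The classification already holds if constancy is required only on the full-rank context dependent model (CDM). A bracket that avoids the full choice set exists precisely when the number of items is composite. For representations with one choice per position, we also obtain converses to the known normalization theorems for top-$k$ rankings.
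\end{abstract}

\section{Introduction}

A distribution on the rankings of $n$ items has $n!$ probabilities, and the need to make them sum to one limits which ranking models can be fit to data. The Plackett-Luce model avoids this difficulty by filling the positions one at a time, each by a choice from the items that remain \citep{luce,plackett}. \citet{ctr} observed that this construction, {\it repeated selection}, is one of many ways to read a ranking as a collection of choices, and asked which others share its convenience. This paper answers the question for all readings that, like repeated selection, spend one choice on each position but one.

\xhdr{Choice representations}
A choice model $p$ gives the probability $p(i,S)$ that item $i$ is chosen from the set $S$. A choice representation $c$ maps each ranking $\sigma$ to a set of choices $(i,S)$. Together they define
\begin{equation}
P_{c,p}(\sigma)=\frac{1}{Z(c,p)}\prod_{(i,S)\in c(\sigma)}p(i,S),
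\qquad
Z(c,p)=\sum_{\sigma\in S_n}\ \prod_{(i,S)\in c(\sigma)}p(i,S).
\end{equation}
Ragain and Ugander proved that if $n$ is prime, $c$ is label-invariant, and $Z(c,p)=1$ for all $p$, then $c$ is repeated selection with the positions filled in some fixed order. They conjectured the same for composite $n$.

Estimation needs less than $Z=1$. Maximizing the ranking likelihood is the same as maximizing the choice likelihood as soon as $Z$ does not vary over the family of choice models being fit. We call this property {\it constant normalization}. It is much harder to analyze. If $Z=1$, each deterministic choice model is consistent with exactly one ranking, and the argument of Ragain and Ugander starts from this uniqueness. For a general constant, a change in $p$ can destroy many consistent rankings and create equally many others.

\xhdr{Brackets}
The weaker requirement also admits new models. For four items and any choice model,
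\begin{equation}
\sum_{(a,b,c,d)}p(a,\{a,c\})\,p(b,\{b,d\})\,p(c,\{c,d\})=3,
\label{eq:knockout}
\end{equation}
where the sum is over all orderings of the items. The reason is that there are three ways to pair off four players for a knockout tournament, and each tournament has some outcome. Brackets combine this construction with repeated selection, nested to any depth.

Our main result (Theorem~\ref{thm:main}) is that there are no other label-invariant stagewise examples. It holds for every $n$ and places no restriction on the sizes of the choice sets or on how they overlap. It assumes constancy only on the full-rank CDM, a family with $n^2$ parameters. Consequently, for every other label-invariant stagewise representation, fitting the CDM to the extracted choices gives a biased estimating equation at almost every parameter value (Proposition~\ref{prop:lik}).

The prime factors of $n$ govern the answer. Among brackets on $n\ge2$ positions, the least possible size of the largest choice set is the largest prime factor of $n$ (Proposition~\ref{prop:small}). So for constant normalization, prime and composite $n$ behave differently.

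\xhdr{Top-$k$ rankings}
Ragain and Ugander also showed that repeated selection and repeated elimination have constant normalization on top-$k$ lists, and suspected that converse statements hold. Theorem~\ref{thm:topk} gives such converses for representations with one choice per position.

\xhdr{Related work}
Distributions obtained by repeated selection are called $L$-decomposable \citep{cfv,csiszar}. \citet{mt} study the Plackett-Luce model with the positions filled in an arbitrary order, and \citet{rich} give statistical guarantees for repeated selection with the CDM of \citet{cdm}. \citet{noisy} obtain ranking distributions by running sorting algorithms with noisy comparisons. The literature on rank breaking asks which pairwise representations give consistent estimates when the data follow a given random utility model \citep{apx,zx}. In our setting the representation itself defines the distribution of the data.

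The closest mathematical precedent is in graph theory. A label-invariant representation whose choice sets are all pairs is a digraph, and constant normalization says that every tournament contains the same number of copies of it. \citet{zz}, proving a conjecture of Fox, Huang, and Lee, showed that these {\it impartial} digraphs are the disjoint unions of trees built by repeatedly taking two copies of a tree and joining a vertex to its copy. Identity~\eqref{eq:knockout} is an instance, and their theorem settles the pairwise case of our problem when all choice models are allowed. Their proof first shows, by counting powers of two, that the digraph is a forest. That step is unavailable here, since choice sets have arbitrary sizes and can overlap heavily. Their digraphs need not be stagewise, so neither classification contains the other.

We borrow two devices from Zhao and Zhou: expansion around the uniform model, and factoring a constant polynomial. From Ragain and Ugander we borrow the use of choice models that single out one item. Our first lemma builds on the representation of exponential order statistics due to \citet{renyi}.

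\section{Choice representations}

This section defines stagewise representations and brackets, states the classification, and derives its consequences. A ranking $\sigma\in S_n$ sends items to positions. A {\it choice model} specifies a probability distribution $p(\cdot,S)$ on each set $S$ of at least two items. The multinomial logit (MNL) model has $p(i,S)\propto\gamma_i$ with $\gamma_i>0$. The {\it full-rank CDM} has
\[
p(i,S)\propto\exp\Big(\sum_{j\in S}\theta_{ij}\Big),\qquad \theta\in\mathbb{R}^{n\times n},
\]
with no constraint on $\theta$. Diagonal matrices $\theta$ give the MNL models.

\subsection{Stagewise representations}

A representation is {\it label-invariant} if renaming the items of a ranking renames the items in its choices in the same way. It is then determined by its value at the identity ranking, which we regard as a pattern on the positions.

\begin{definition}
A {\bf template} on a finite set $V$ of positions is a set $H$ of choices $(r,S)$ with $r\in S\subseteq V$ and $|S|\ge2$. We call $S$ a {\bf menu} and $r$ its {\bf chosen position}. The label-invariant representation with template $H$ is $c(\sigma)=\{(\sigma^{-1}(r),\sigma^{-1}(S)):(r,S)\in H\}$.
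\end{definition}

We write $|H|$ for the number of positions and $Z(H,p)$ for the normalization constant, so that
\[
Z(H,p)=\sum_{g}\ \prod_{(r,S)\in H}p(gr,gS),
\]
where $g$ ranges over bijections from positions to items. Renumbering the positions does not affect $Z$, and we consider templates up to such isomorphism. We call $H$ {\it constant} if $Z(H,p)$ is the same for all choice models. The uniform model shows that the value is then
\begin{equation}
Z(H)=n!\Big/\prod_{(r,S)\in H}|S|.
\label{eq:value}
\end{equation}

\begin{definition}
A template, or its representation, is {\bf stagewise} if one position, the {\bf survivor}, is never chosen and every other position is chosen exactly once.
\end{definition}

Repeated selection, $RS_n=\{(i,\{i,\dots,n\}):i<n\}$, is stagewise, and so is its mirror image, repeated elimination. Other examples compare each item with the next one, or with a window of items below it. In fact position $i$ may be chosen against any nonempty set of later positions, which already gives $\prod_{j<n}(2^j-1)$ stagewise representations.

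\begin{definition}
The {\bf first round} of a stagewise template $H$ consists of the choices whose chosen position lies in the menu of no other choice. Deleting these choices and their chosen positions leaves a stagewise template $H'$. The later {\bf rounds} of $H$ are the rounds of $H'$.
\end{definition}

\subsection{Brackets}

For stagewise templates $B$ and $K$ we define two new stagewise templates.
\begin{itemize}
\item $B^+$ is obtained from $B$ by adding a new position, chosen from the menu of all $|B|+1$ positions.
\item $B*K$ consists of disjoint copies of $B$ (the heats), one for each position of $K$, together with the choices of $K$ made among the survivors of these copies (the final).
\end{itemize}
The operation $*$ is associative. Its identity is the template with one position and no choices.

\begin{definition}
A {\bf bracket} is a template obtained from the one-position template by repeated use of these two operations.
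\end{definition}

Using only the first operation gives $RS_n$. The template in~\eqref{eq:knockout} is $RS_2*RS_2$.

\begin{theorem}
\label{thm:suff}
Every bracket is constant. If $B$ and $K$ are brackets with $|B|=b$ and $|K|=m$, then
\[
Z(B^+)=Z(B),\qquad Z(B*K)=\frac{(bm)!}{(b!)^m\,m!}\,Z(B)^m\,Z(K).
\]
\end{theorem}

\begin{proof}
We use induction on the construction. For $B^+$, fix the item $i$ in the new position. The terms with this $i$ sum to $p(i,U)Z(B)$, where $U$ is the set of all items. Summing over $i$ gives $Z(B)$.

A bijection from the positions of $B*K$ to the items consists of an unordered partition of the items into $m$ blocks of size $b$, an arrangement of each block on the positions of $B$, and an assignment of the blocks to the positions of $K$. Fix the first two. This fixes the $m$ surviving items, so summing the factors of the final over the assignments gives $Z(K)$. Summing next over the arrangements gives $Z(B)^m$. The remaining factor counts the partitions.
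\end{proof}

Our main theorem is the converse.

\begin{theorem}
\label{thm:main}
Let $c$ be a label-invariant stagewise choice representation on any number of items. If $Z(c,p)$ has the same value for every full-rank CDM $p$, then the template of $c$ is a bracket.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Together, the two theorems show that three properties of a stagewise template are equivalent: constancy on the full-rank CDM, constancy on all choice models, and being a bracket.

\subsection{Small choice sets}

One may wish to avoid large choice sets, for instance when their probabilities are costly to evaluate. The next result determines how far this is possible. Its lower bound allows positions to be chosen any number of times.

\begin{proposition}
\label{prop:small}
Let $n\ge2$ have largest prime factor $q$. Suppose that a template on $n$ positions has exactly one position that is never chosen, and that its normalization constant is the same for all MNL models. Then it has a menu of size at least $q$. Some bracket on $n$ positions has no menu larger than $q$.
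\end{proposition}

\begin{proof}
Let $v$ be the unchosen position. Let one MNL weight tend to zero while the others equal one. In the limit that item is never chosen, so it occupies $v$ in every nonzero term. Comparing the limit of $Z$ with~\eqref{eq:value} gives
\[
\prod_{(r,S)\in H:\ v\in S}\frac{|S|}{|S|-1}=n.
\]
Hence $q$ divides the size of some menu. If $n=q_1\cdots q_t$ is the prime factorization, then $RS_{q_1}*\dots*RS_{q_t}$ attains the bound.
\end{proof}

\subsection{Partial (top-$k$) rankings}

A label-invariant representation of top-$k$ rankings is given by a template on $[n]$ that is unchanged by permuting the unranked positions $k+1,\dots,n$. Its normalization constant $Z_k$ is a sum over top-$k$ lists.

\begin{theorem}
\label{thm:topk}
Let $c$ be a label-invariant representation of top-$k$ rankings of $n$ items.
\begin{enumerate}
\item[(a)] Suppose that $k\le n-2$, each ranked item is chosen exactly once, and no unranked item is chosen. Then $Z_k$ is the same for all choice models if and only if $c$ is repeated selection, with the $k$ ranked positions filled in some fixed order.
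\item[(b)] Suppose that the choice sets contain only ranked items, one ranked item is never chosen, and each of the others is chosen exactly once. Then $Z_k$ is the same for all choice models if and only if the template is a bracket $B$ on the ranked positions. In that case $Z_k=\binom nk Z(B)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Top-$k$ repeated elimination is the case $B\cong RS_k$ of part (b).

\subsection{Ranking likelihoods and choice likelihoods}

For a parametric family $p_\theta$, let $\ell(\theta;\sigma)=\sum_{(i,S)\in c(\sigma)}\log p_\theta(i,S)$ be the log likelihood of the choices extracted from $\sigma$.

\begin{proposition}
\label{prop:lik}
Let $c$ be label-invariant and stagewise. If its template is a bracket, then for every family of choice models and every dataset, the ranking likelihood and the choice likelihood have the same maximizers. Otherwise, for the full-rank CDM,
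\[
\mathbb{E}_{\sigma\sim P_{c,p_\theta}}\big[\nabla_\theta\,\ell(\theta;\sigma)\big]\ne0
\quad\text{for almost every }\theta.
\]
\end{proposition}

\begin{proof}
For a bracket the two likelihoods differ by a constant factor. In general the expectation equals $Z^{-1}\sum_\sigma\nabla e^{\ell(\theta;\sigma)}=\nabla\log Z(c,p_\theta)$. This function is real analytic, and by Theorem~\ref{thm:main} it is not identically zero unless the template is a bracket. Its zero set therefore has measure zero.
\end{proof}

In the second case the true parameter is almost never a stationary point of the expected choice log likelihood.

\section{Ranking with brackets}

We now list the brackets and describe the distributions that they define.

\begin{proposition}
\label{prop:sig}
Each round of a bracket partitions the remaining positions into menus of a common size. The sequence of these sizes, called the {\bf signature}, determines the bracket up to isomorphism. The number $\beta(n)$ of brackets on $n$ positions satisfies $\beta(1)=1$ and
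\[
\beta(n)=\sum_{d\mid n,\ d\ge2}\beta(d-1)\,\beta(n/d)\qquad(n\ge2).
\]
\end{proposition}

\begin{proof}
The rounds of $B^+$ are the new choice followed by the rounds of $B$. The rounds of $B*K$ are those of the heats, taken in parallel, followed by those of $K$. By induction this proves the first claim, and shows that a bracket with signature $(k_1,\dots,k_t)$ has $\prod_j k_j/(k_j-1)$ positions.

By associativity, a bracket with at least two positions has the form $A^+*K$ for brackets $A$ and $K$. Here $|A|=k_1-1$. The signature of $A$ is the initial segment of $(k_2,\dots,k_t)$ over which the product of $k_j/(k_j-1)$ is $|A|$. This segment is unique because each factor exceeds one, and what follows it is the signature of $K$. By induction the signature determines $A$ and $K$. The recurrence follows with $d=|A^+|$.
\end{proof}

For $n=1,\dots,12$ the counts are $1,1,1,2,2,4,4,7,8,12,12,21$. The four brackets on six positions are as follows.
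\begin{center}
\begin{tabular}{l|cccc}
Bracket & $RS_6$ & $(RS_2*RS_2)^{++}$ & $RS_3*RS_2$ & $RS_2*RS_3$\\ \hline
Signature & $(6,5,4,3,2)$ & $(6,5,2,2)$ & $(3,2,2)$ & $(2,3,2)$\\
$Z$ & $1$ & $3$ & $10$ & $15$
\end{tabular}
\end{center}
Having rounds of equal-sized menus is not enough. Choose once from each of two disjoint triples, and then apply repeated selection to the four positions that remain. The uniform model gives $Z=10/3$, while every deterministic model gives an integer.

The proof of Theorem~\ref{thm:suff} yields an exact sampler that makes $n-1$ choices. For $B^+$, choose an item from the full set and recurse on the rest. For $B*K$, split the items uniformly at random into heats, sample each heat, and place the heats by sampling the final.

The random split has a cost in expressiveness. No ranking has probability above $1/Z$, and Theorem~\ref{thm:suff} gives $Z>1$ for every bracket other than $RS_n$. Repeated selection is thus the only bracket that can concentrate on a single ranking.

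\section{Conclusions}

Among label-invariant representations with one choice per position, brackets are exactly those for which the normalization constant can be ignored, whether one fits the full-rank CDM or arbitrary choice models. They provide ranking distributions with explicit likelihoods and exact samplers, using small choice sets whenever the prime factors of $n$ are small.

We have not classified templates that choose a position more than once or, outside Theorem~\ref{thm:topk}, leave several positions unchosen. Nor have we shown that constancy on a smaller family, such as the MNL or a low-rank CDM, forces a bracket. How well bracket models fit ranking data is an empirical question that we do not address.

\appendix
\section{Additional Proofs}
\label{app:proofs}

Throughout the appendix we use the same set $V$ for positions and items, with $n=|V|$. The survivor of a stagewise template is $v$, and $S_u$ is the menu from which the position $u\ne v$ is chosen.

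\subsection{Theorem~\ref{thm:main}}

\begin{restated}[Restatement of Theorem~\ref{thm:main}]
A stagewise template whose normalization constant is the same for every full-rank CDM is a bracket.
\end{restated}

A template comes with no notion of time, so we must recover the schedule of a tournament from an identity. Lemma~\ref{lem:first} uses a covering of the orthant by cones to show that the first round partitions the positions. Lemma~\ref{lem:cdm} passes from the CDM to all choice models. Lemma~\ref{lem:two} shows that the first round may be given a choice model of its own, even when later menus have the same size. With this freedom, Lemma~\ref{lem:peel} removes the first round, and Lemma~\ref{lem:apart} shows that different heats cannot meet until each is down to one position.

\begin{lemma}
\label{lem:first}
Let $H$ be stagewise with $n\ge2$, and let $Z(H,p)$ be the same for all MNL models. Then:
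\begin{enumerate}
\item[(i)] The positions can be ordered so that each $u\ne v$ precedes the rest of $S_u$. In particular, with $S_v=\{v\}$, the indicator vectors $\one_{S_u}$, $u\in V$, form a basis of $\mathbb{Z}^V$.
\item[(ii)] The menus of the first round partition $V$.
\end{enumerate}
\end{lemma}

\begin{proof}
The common value $Z_0$ is given by~\eqref{eq:value}, and it is also the value at any limit of MNL models. One such limit always chooses the earliest item in a fixed order. Since $Z_0>0$, some term is nonzero, and this term supplies the order in (i). In that order the indicator vectors form a triangular matrix with unit diagonal. The survivor comes last and lies in the menu of the preceding position, so every position lies in some menu.

Let $C$ be the closed cone generated by the $n$ vectors $\one_{S_u}$. For $\gamma>0$ write $\gamma(S)=\sum_{i\in S}\gamma_i$. For each permutation $g$, the substitution $x=\sum_u t_u\one_{gS_u}$ has Jacobian of absolute value one, so
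\[
\int_{gC}e^{-\langle\gamma,x\rangle}\,dx=\prod_{u\in V}\frac1{\gamma(gS_u)}
=\frac1{\prod_i\gamma_i}\prod_{u\ne v}\frac{\gamma_{gu}}{\gamma(gS_u)}.
\]
Summing over $g$ gives $Z_0/\prod_i\gamma_i$, which is $Z_0$ times the same integral over the nonnegative orthant. By uniqueness of Laplace transforms, almost every point of the orthant lies in exactly $Z_0$ of the cones $gC$, counted with multiplicity. Their union is closed, so it contains the all-ones vector. That vector is fixed by every permutation, so it lies in $C$:
\[
\one_V=\sum_u t_u\one_{S_u},\qquad t_u\ge0.
\]
If $u$ is chosen in the first round, coordinate $u$ of this equation reads $t_u=1$. Two first-round menus therefore cannot share a position.

Finally, let one MNL weight tend to infinity while the others equal one. That item is chosen whenever it is offered, so in every nonzero term it occupies a position $u$ chosen in the first round. Each such $u$ contributes $Z_0|S_u|/n$. The sizes of the first-round menus thus sum to $n$, which proves (ii).
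\end{proof}

The remaining lemmas use a relative form of constancy. Let $\pi$ be a partition of $V$ into {\it groups}, and let $\Gamma_\pi$ consist of the permutations that map groups onto groups. For any template $H$ put
\[
Z_\pi(H,p)=\sum_{g\in\Gamma_\pi}\ \prod_{(r,S)\in H}p(gr,gS).
\]
We call $H$ {\it $\pi$-constant} if this sum does not depend on $p$. Its value is then positive, by the uniform model. For the partition with one group this is ordinary constancy. Every $\pi$-constant template is constant, because $Z$ is a sum, over the cosets of $\Gamma_\pi$, of values of $Z_\pi$ at relabeled models. Its menus are also distinct, since otherwise any deterministic model would give $Z_\pi=0$.

Suppose that $H$ has distinct menus. Let $M(H)$ be the set of menus, and let $r(S)$ be the position chosen from $S$. For $T\in gM(H)$ put $r_g(T)=g\,r(g^{-1}T)$. Write $|T|\,p(i,T)=1+f_T(i)$, where $f_T$ lies in the space $E_T$ of functions on $T$ with sum zero. Expanding the product gives
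\begin{equation}
Z_\pi(H,p)\prod_{S\in M(H)}|S|=\sum_{\cF}C_\cF,
\qquad
C_\cF=\sum_{\substack{g\in\Gamma_\pi\\ \cF\subseteq gM(H)}}\ \prod_{T\in\cF}f_T(r_g(T)),
\label{eq:expand}
\end{equation}
where $\cF$ ranges over families of subsets of $V$ of size at least two. Each $C_\cF$ is a multilinear form on $\prod_{T\in\cF}E_T$, and different families give different multidegrees. Hence $H$ is $\pi$-constant if and only if $C_\cF=0$ for every nonempty $\cF$.

Let $Y=\bigcup\cF$. The term of $g$ in $C_\cF$ depends only on the restriction $\iota$ of $g^{-1}$ to $Y$. The restrictions of elements of $\Gamma_\pi$ are the injections that {\it respect} $\pi$: two points share a group exactly when their images do, and the group of each point has the same size as the group of its image. Each arises from equally many $g$. So $C_\cF$ is a positive multiple of
\begin{equation}
W^\pi_\cF=\sum_\iota\ \prod_{T\in\cF}f_T\big(\iota^{-1}r(\iota T)\big),
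\label{eq:inj}
\end{equation}
summed over the injections $\iota:Y\to V$ that respect $\pi$ and map each member of $\cF$ to a menu.

\begin{observation}
\label{obs:idle}
Let all menus of $H$ lie in $V'\subseteq V$. Suppose that the groups $R$ of $\pi$ have a common size, and that the sets $R\cap V'$ have a common positive size and form the partition $\pi'$. If $H$ is $\pi$-constant on $V$, then it is $\pi'$-constant on $V'$.
\end{observation}

Indeed, for a family $\cF$ of subsets of $V'$, the sums $W^\pi_\cF$ and $W^{\pi'}_\cF$ range over the same injections.

\begin{lemma}
\label{lem:cdm}
If $H$ is stagewise and $Z(H,p)$ is the same for every full-rank CDM, then $H$ is constant.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Lemma~\ref{lem:first} applies, so the menus are distinct, and we use~\eqref{eq:expand} with one group. For $i\in V$ and $T\subseteq V$ put
\[
w_{ij}=e^{\theta_{ij}},\qquad m_{iT}=\prod_{j\in T}w_{ij},\qquad D_T=\sum_{i\in T}m_{iT}.
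\]
The CDM has $f_T(i)=|T|\,m_{iT}/D_T-1$. Since the uniform model is a CDM, the hypothesis says that
\begin{equation}
\sum_{\cG\ne\emptyset}C_\cG=0
\label{eq:rat}
\end{equation}
for all positive $w$, and hence as an identity of rational functions of $w$.

Suppose that $H$ is not constant, and choose a nonempty $\cF$ that is maximal under inclusion subject to $C_\cF\ne0$. There is a $g$ with $\cF\subseteq\cM:=\{gS_u:u\in V\}$. By Lemma~\ref{lem:first}(i), the monomials $m_{iS}$ with $i\in V$ and $S\in\cM$ are coordinates on the torus $(\mathbb{C}\setminus\{0\})^{n\times n}$. Let $X$ be the subset of the torus on which $D_S=0$ for all $S\in\cF$. In the new coordinates these are linear equations in disjoint sets of at least two variables. So $X$ is a nonempty Zariski open subset of a linear space, and is irreducible. On $X$ the vectors $m_S=(m_{iS})_{i\in S}$, $S\in\cF$, range independently over dense subsets of the complexified spaces $E_S$. Thus $C_\cF((m_S)_{S\in\cF})$ is not identically zero on $X$.

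We claim that no $D_T$ with $|T|\ge2$ and $T\notin\cF$ vanishes identically on $X$. Write $\one_T=\sum_{S\in\cM}e_S\one_S$ with integers $e_S$, so that
\[
D_T=\sum_{i\in T}\prod_{S\in\cM}m_{iS}^{\,e_S}.
\]
Pick $S$ with $e_S\ne0$. If $S\notin\cF$, vary $m_{iS}$ for any one $i\in T$. If $S\in\cF$ and $T\not\subseteq S$, vary $m_{iS}$ for one $i\in T\setminus S$. Otherwise $T\subsetneq S$, and we vary $m_{iS}$ for one $i\in T$ while compensating with $m_{jS}$ for one $j\in S\setminus T$. In each case a small variation stays in $X$ and changes exactly one term of $D_T$. This proves the claim.

By irreducibility there is a point $w^0\in X$ at which all these $D_T$ and $C_\cF((m_S))$ are nonzero. Multiply~\eqref{eq:rat} by $\prod_{S\in\cF}D_S$. Every term is now regular at $w^0$. The terms with $\cG\not\supseteq\cF$ vanish there, and those with $\cG\supsetneq\cF$ are zero by maximality. What remains is $C_\cF((m_S))\prod_{S\in\cF}|S|\ne0$, a contradiction.
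\end{proof}

\begin{lemma}
\label{lem:two}
Let $H$ be stagewise and $\pi$-constant, with $n\ge2$ and first round $H_1$. Then
\begin{equation}
\sum_{g\in\Gamma_\pi}\ \prod_{(r,S)\in H_1}p(gr,gS)\prod_{(r,S)\in H'}q(gr,gS)
\label{eq:two}
\end{equation}
has the same value for all pairs of choice models $p,q$.
\end{lemma}

\begin{proof}
Expand~\eqref{eq:two} as in~\eqref{eq:expand}. Its multilinear components are indexed by pairs of disjoint families $(\cA,\cB)$:
\[
C_{\cA,\cB}=\sum_g\ \prod_{T\in\cA\cup\cB}f_T(r_g(T)),
\]
where the sum is over the $g\in\Gamma_\pi$ with $\cA\subseteq gM(H_1)$ and $\cB\subseteq gM(H')$. We must show that all components other than $C_{\emptyset,\emptyset}$ vanish. We know that for each nonempty $\cF$,
\begin{equation}
\sum_{\cA\sqcup\cB=\cF}C_{\cA,\cB}=C_\cF=0.
\label{eq:split}
\end{equation}
Suppose that some pair other than $(\emptyset,\emptyset)$ has $C_{\cA,\cB}\ne0$. Choose one with $|\cB|$ as large as possible and, subject to that, with $|\cA|$ as large as possible.

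We first show that $\cA$ covers $\bigcup\cB$. Suppose that $y\in\bigcup\cB$ lies in no member of $\cA$. For $T\ni y$ define $h_{T,y}\in E_T$ to be $1-|T|$ at $y$ and $1$ elsewhere. For each $g$ that contributes to $C_{\cA,\cB}$, exactly one $T\in gM(H_1)$ contains $y$, by Lemma~\ref{lem:first}(ii). This $T$ is in neither $\cA$ nor $\cB$. Also $r_g(T)\ne y$, because $g^{-1}y$ lies in a menu of $H'$. Hence $h_{T,y}(r_g(T))=1$, and
\[
C_{\cA,\cB}=\sum_{T\ni y,\ T\notin\cB}C_{\cA\cup\{T\},\cB}\Big|_{f_T=h_{T,y}}.
\]
Some form on the right is nonzero, contrary to the choice of $\cA$.

Now put $\cF=\cA\cup\cB$. We have shown that every point of every member of $\cB$ lies in a second member of $\cF$. Consider any split $\cF=\tilde\cA\sqcup\tilde\cB$ with a nonzero form. Each member of $\tilde\cA$ is the image of a first-round menu, so its chosen point lies in no other member of $\cF$. Therefore $\tilde\cB\supseteq\cB$, and the choice of $\cB$ forces equality. Thus~\eqref{eq:split} has exactly one nonzero term, which is impossible.
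\end{proof}

\begin{lemma}
\label{lem:peel}
Let $H$ be stagewise and constant, with $n\ge2$. Let $V'$ be the set of positions of $H'$, and let $\pi$ partition $V'$ by the first-round menus of $H$. Then $H'$ is $\pi$-constant, and all first-round menus have the same size.
\end{lemma}

\begin{proof}
Let $\cB$ be a nonempty family of subsets of $V'$, each of size at least two. Put $Y=\bigcup\cB$, and let $\cA$ consist of the first-round menus that meet $Y$. Lemma~\ref{lem:two}, applied to $H$ with one group, gives $C_{\cA,\cB}=0$. For each $T\in\cA$ pick $y\in T\cap Y$ and set $f_T=h_{T,y}$. As before, these factors equal one for every contributing $g$.

A permutation $g$ contributes when $g^{-1}$ maps each member of $\cA$ onto a first-round menu and each member of $\cB$ onto a menu of $H'$. The restriction of $g^{-1}$ to $Y$ is then one of the injections in the sum $W^\pi_\cB$ of~\eqref{eq:inj} for $H'$. Conversely, each such injection arises from exactly
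\[
\Big(n-\sum_{T\in\cA}|T|\Big)!\ \prod_{T\in\cA}|T\setminus Y|!
\]
permutations $g$. Hence $W^\pi_\cB=0$, and $H'$ is $\pi$-constant.

Suppose that a menu of $H'$ meets groups of different sizes. The size of the group of its chosen position differs from the largest of these sizes or from the smallest. Let $p$ always choose among the offered items whose groups are largest, or smallest, accordingly. Since $\Gamma_\pi$ preserves group sizes, every term of $Z_\pi(H',p)$ vanishes, a contradiction. By Lemma~\ref{lem:first}(i), every position of $H'$ is joined to $v$ by a chain of menus of $H'$. So all groups have the same size, and so do the first-round menus.
\end{proof}

\begin{lemma}
\label{lem:apart}
Let $H$ be stagewise and $\pi$-constant, where all groups have the same size $a\ge2$. Then every first-round menu lies within a group. Deleting the first round leaves groups of a common positive size less than $a$, forming a partition $\pi'$, and $H'$ is $\pi'$-constant.
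\end{lemma}

\begin{proof}
Call a set {\it crossing} if it is not contained in a group. Elements of $\Gamma_\pi$ preserve this property. We evaluate the positive constant~\eqref{eq:two} on two families of models.

First fix a group $R^*$ of items. For $0\le x\le1$ define $p_x$ as follows. On a set $T$ that meets both $R^*$ and its complement, it gives total probability $x$ to $T\cap R^*$ and $1-x$ to $T\setminus R^*$, uniformly within each part. On other sets it is uniform. Take $p=p_x$ and $q=p_0$. The term of $g$ depends only on the group $R=g^{-1}R^*$, and there are three cases.
\begin{itemize}
\item Every position of $R$ is chosen in the first round. Then $R$ meets exactly $a$ menus, each only in its chosen position. The term is a multiple of $x^a$.
\item Some position of $R$ is not chosen in the first round, and $v\notin R$. Let $u$ be the last such position in the order of Lemma~\ref{lem:first}(i). The other members of $S_u$ come later and are not chosen in the first round, so they lie outside $R$. Then $q(gu,gS_u)=0$ and the term vanishes.
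\item The group $R$ contains $v$. The term is a multiple of $x^s(1-x)^t$, where $s+t$ is the number of crossing first-round menus that meet $R$.
\end{itemize}
So $\alpha x^a+\lambda x^s(1-x)^t$ is a positive constant for some $\alpha,\lambda\ge0$. Setting $x=0$ gives $s=0$ and $\lambda>0$. Since $a\ge2$, the derivative at zero is $-\lambda t$, so $t=0$. In particular, the first-round menu containing $v$ is not crossing.

Next fix an item $z$. Let $p$ choose $z$ with probability $x$ from any crossing set containing it, and never from other sets. Let $q$ never choose $z$. In both models the remaining probability is spread uniformly over the other offered items. The terms with $g^{-1}z=v$ do not depend on $x$, by what we just proved. A term with $g^{-1}z=u\ne v$ vanishes unless $S_u$ is a crossing first-round menu, and in that case it is a positive multiple of $x$. Every $u$ occurs, since $\Gamma_\pi$ is transitive. As the sum is constant, no first-round menu is crossing.

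Since $H$ is constant, Lemma~\ref{lem:peel} shows that its first-round menus have a common size $k\ge2$. They partition each group, so each group retains $a(k-1)/k$ positions. Taking $p$ uniform in~\eqref{eq:two} shows that the choices of $H'$ form a $\pi$-constant template on $V$. Observation~\ref{obs:idle} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:cdm} it suffices to show that a constant stagewise template $H$ is a bracket. We use induction on $n$, the case $n=1$ being trivial.

By Lemmas~\ref{lem:first} and~\ref{lem:peel}, the first round consists of $m$ disjoint menus of a common size $b\ge2$, with $n=bm$. They leave a partition $\pi$ into groups of size $b-1$, and $H'$ is $\pi$-constant. Starting from $H'$, apply Lemma~\ref{lem:apart} repeatedly until each group has one position left. Every choice deleted in this process lies within a group. So $H'$ consists of a stagewise template $H_R$ on each group $R$, together with a stagewise template $K$ on the $m$ survivors of the $H_R$. The template $K$ is constant, because each step preserves constancy.

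Let $q$ be any choice model on $b-1$ items. Define $p$ by placing a copy of $q$ on each group and choosing uniformly from crossing sets. All menus of $K$ are crossing, so
\[
Z_\pi(H',p)=\frac{m!}{\prod_{S\in M(K)}|S|}\ \prod_{R\in\pi}Z(H_R,q).
\]
The left side is a nonzero constant, and each $Z(H_R,q)$ is a polynomial in the free parameters of $q$. Hence each $H_R$ is constant. By induction, $K$ and all the $H_R$ are brackets.

No chosen position of $H_R$ lies in a menu of $K$, so the rounds of $H_R$ are the restrictions to $R$ of the rounds deleted above. By Lemma~\ref{lem:peel}, each of those rounds has a single menu size. The $H_R$ therefore have the same signature, and by Proposition~\ref{prop:sig} they are copies of one bracket $A$. Restoring the first round turns each of them into a copy of $A^+$. Thus $H\cong A^+*K$.
\end{proof}

The proof uses choice models beyond the MNL from Lemma~\ref{lem:cdm} onward, and it uses the stagewise hypothesis throughout. We expect that both can be weakened, but have not proved this.

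\begin{conjecture}
If a template has exactly one position that is never chosen, and its normalization constant is the same for all MNL models, then it is a bracket.
\end{conjecture}

\subsection{Theorem~\ref{thm:topk}}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
(a) Let $H$ be the template and let $N=\{k+1,\dots,n\}$. Each ranked position has a single menu, which must be invariant under permutations of $N$. So each menu contains $N$ or is disjoint from it. Add repeated selection on $N$ to obtain a stagewise template $\tilde H$ with survivor $n$. Summing over the orders of the unranked items shows that $Z(\tilde H,p)=Z_k$. If $c$ is repeated selection, then $\tilde H\cong RS_n$ and $Z_k=1$.

Conversely, suppose that $Z_k$ is constant and $k\ge1$. Then $\tilde H$ is a bracket $A^+*K$. Every menu of $\tilde H$ that contains $n$ also contains $n-1$. In particular this holds for the first-round menu containing $n$, so these two positions lie in the same heat. If $|K|\ge2$, some menu of the final contains $n$ and no other position of that heat, a contradiction. Hence $\tilde H=A^+$. The position chosen from the full menu is ranked, since the menus added on $N$ are not full. Deleting that choice and position gives the same situation for top-$(k-1)$ rankings of $n-1$ items. Induction on $k$ finishes the proof.

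(b) The choices form a stagewise template $B$ on $[k]$, and $Z_k$ is the sum of $Z(B,p)$ over the $\binom nk$ sets of $k$ items. If $B$ is a bracket, this is $\binom nk Z(B)$ by Theorem~\ref{thm:suff}. Conversely, viewed as a template on $[n]$, $B$ has normalization constant $(n-k)!\,Z_k$. If this is constant, then Observation~\ref{obs:idle} with one group shows that $B$ is constant on $[k]$. By Theorem~\ref{thm:main} it is a bracket.
\end{proof}

\end{document}
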